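\documentclass[leqno,12pt]{article}
\usepackage{latexsym,amsmath,amssymb,algorithmic,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\E}{{\bf E}}
\newcommand{\e}{\epsilon}
\newcommand{\sym}{\mbox{\rm sym}}
\newcommand{\tr}{\mbox{\rm trace}\,}

\begin{document}
\title{BFGS updating at a nonsmooth minimizer:\\ counting the long steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we apply the BFGS update repeatedly, with no line search, at the minimizer of an arbitrary norm on $\Rn$. We prove that only $O(n\log(1/\e)+n\log^2 n)$ of the trial steps have relative size $\e$ or more. The implied constant is absolute. A similar count holds for every sublinear function with a unique minimizer, and shows that the steps are summable and the BFGS matrices converge. This answers a question of Guo and Lewis, who conjectured that the steps vanish for the Euclidean norm. In that case we identify the iteration as a modified QR algorithm, and deduce linear convergence at a rate $1-\Theta(1/n)$. Two examples delimit the theory: in general the long steps can arrive arbitrarily late, and at a nonunique minimizer the steps can diverge.
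\end{abstract}

\section{Introduction}
The simplest model of a convex function near a kink is a sublinear function
\[
f(x) ~=~ \max_{g\in C} g^Tx \qquad (x\in\Rn),
\]
where the set $C=\partial f(0)$ is compact and convex. Zero is a minimizer when it belongs to $C$, and the only minimizer when it belongs to the interior of $C$. To see what the BFGS update accomplishes at such a kink, unaided by a line search, Guo and Lewis \cite[Algorithm 6.2]{GL} hold the iterate at zero and update the matrix over and over.

\begin{alg}[BFGS updating at zero]\label{bfgs}
{\rm
\begin{algorithmic}
\STATE
\STATE Choose $g_0\in C$ and a symmetric positive-definite matrix $H_0$;
\FOR{$k=0,1,2,\dotsc$}
\STATE $s_k=-H_kg_k$; choose $g_{k+1}$ maximizing $\langle\cdot,s_k\rangle$ over $C$;
\STATE stop if $g_k=0$ or $g_{k+1}^Ts_k<0$;
\STATE $y_k=g_{k+1}-g_k$;~ $V_k=I-\frac{s_ky_k^T}{s_k^Ty_k}$;~
$H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{s_k^Ty_k}$;
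\ENDFOR
\end{algorithmic}
}
\end{alg}

If $0\in C$, no trial step $s_k$ gives descent, and we would like the update to respond by shrinking the steps to zero. Guo and Lewis ask when it does. They show that each iteration divides $\det H_k$ by at least $1+\sym(C)$, where
\[
\sym(C) ~=~ \max\{t : -tC\subset C\},
\]
and on numerical evidence they conjecture that $s_k\to0$ when $C$ is the Euclidean unit ball \cite[Conjecture 7.3]{GL}.

A small determinant says little about the steps, since one small eigenvalue can account for it. The classical comparison of the trace and determinant of $H_k^{-1}$ \cite{powell,byrd-nocedal} shows only that some steps are short. The difficulty is that the matrices $H_k$ do not decrease. An eigenvalue can grow, or lie unused for many iterations and then produce a long step.

We show that long steps are nonetheless rare. Whenever zero is interior to $C$, every run of the algorithm satisfies
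\begin{equation}\label{headline}
\#\{k:\|s_k\|\ge\e\} ~\le~ \frac{n+o(1)}{\log(1+\sym(C))}\,\log\frac1\e
\qquad\mbox{as } \e\downarrow0 .
\end{equation}
This is the count we would see if the guaranteed decrease in the determinant were shared equally among the $n$ eigenvalues. It needs no smoothness or curvature of $C$, and no genericity of the initial data. Theorem \ref{main} gives an explicit version, which is uniform over all norms (Corollary \ref{norms}). Three further results complete the picture.
\begin{itemize}
\item
For the unit ball, the steps converge linearly, and generically so do the matrices. The constant in (\ref{headline}) is then correct to within a factor of two (Theorem \ref{ball}).
\item
For a general norm, no convergence rate can replace the count, even in the plane (Proposition \ref{octagon}).
\item
The steps vanish whenever zero lies in the relative interior of $C$ (Corollary \ref{ri}), but if it lies on the relative boundary they can grow exponentially (Theorem \ref{diverge}).
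\end{itemize}

Interest in nonsmooth BFGS stems largely from the experiments of Lewis and Overton \cite{lewis-overton}, and the subsequent convergence theory mostly concerns Armijo--Wolfe line searches. In that setting Guo and Lewis \cite{GL2} prove convergence on the Euclidean norm. Xie \cite{xie} has recently proved convergence on all norms, among other functions, and has also found a convex polyhedral example of failure. His main tool, an inequality between the elementary symmetric functions of successive matrices $H_k$, is the closest precedent for our approach: the first inequality in our Lemma \ref{ratio} is a generating-function relative of \cite[Theorem 1]{xie}. His argument, however, starts from the fact that the predicted decreases $-g_k^Ts_k$ tend to zero, which the Armijo condition supplies. With no line search, that fact is what we have to prove.

\section{The BFGS update}
Our argument uses very little about the set $C$, so we isolate what we need. Throughout, $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\|z\|_M=\sqrt{z^TMz}$ for a positive-definite matrix $M$.

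\begin{ass}\label{overshoot}
The sequences $(s_k)$, $(y_k)$ and $(H_k)$ are generated by the formulas in Algorithm \ref{bfgs} from a positive-definite matrix $H_0$ and vectors $g_0\neq0,g_1,g_2,\ldots$ in $\Rn$. For some constants $D\ge2r>0$ and $0<\gamma\le1$, and all $k$,
\[
\|y_k\|\le D \qquad\mbox{and}\qquad
g_{k+1}^Ts_k ~\ge~ \max\{r\|s_k\|,~\gamma\, g_k^TH_kg_k\}.
\]
\end{ass}

\noindent
By induction, $g_k\ne0$, $s_k^Ty_k>0$, and $H_k$ is positive definite. If $C$ has diameter at most $D$ and contains the ball of radius $r$ around zero, then any run of Algorithm \ref{bfgs} with $g_0\ne0$ is infinite and satisfies the assumption with $\gamma=\sym(C)$. Indeed, both $rs_k/\|s_k\|$ and $-\gamma g_k$ compete in the maximization defining $g_{k+1}$. The assumption also allows inexact maximization. We set
\[
K=\frac Dr\ge2 \qquad\mbox{and}\qquad \ell=\log(1+\gamma)\le\log2 .
\]

When discussing a single iteration we drop the index $k$, mark the next iteration by a subscript $+$, and write
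\[
a=g^THg,\quad b=g_+^Ts,\quad \sigma=s^Ty=a+b,\quad
\alpha=\frac a\sigma,\quad \nu=y^THy .
\]
We recall the standard identities $H_+y=s$ and $\det H_+=\alpha\det H$ \cite{nocedal-wright}. Since $V^Tz=z$ whenever $z\perp s$, the quadratic forms defined by $H$ and $H_+$ agree on $s^\perp$. Since $V^Tg_+=g+\alpha y$ and $VHg=-Vs=0$, we also have
\begin{eqnarray}
a_+ &=& \|g+\alpha y\|_H^2+\frac{b^2}{\sigma}, \label{next-a}\\
s_+ &=& -\alpha VHy-\frac b\sigma s ~=~ -\alpha Hy+\frac{\alpha\nu-b}{\sigma}s. \label{next-s}
\end{eqnarray}
The Cauchy--Schwarz inequality gives $\sigma^2=(y^THg)^2\le a\nu$, so
\begin{equation}\label{chain}
\alpha\le e^{-\ell} \qquad\mbox{and}\qquad
r\|s\|\le b\le\sigma\le\alpha\nu\le\nu .
\end{equation}

Replacing each pair $(g_k,H_k)$ by $(g_k/D,DH_k)$ preserves the recursion and the steps, and divides $D$, $r$ and $\nu$ by $D$. In the next section we may therefore suppose $D=1$. In that case $\sigma\le\|s\|\le Kb$, and (\ref{next-a}) shows that the steps cannot shrink abruptly:
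\begin{equation}\label{slow}
\sigma\le\|s\|\le K\sigma \qquad\mbox{and}\qquad
\sigma_+\ge a_+\ge\frac{\sigma}{K^2}.
\end{equation}

\section{Determinants at a fixed scale}
Throughout this section, Assumption \ref{overshoot} holds with $D=1$. Given a scale $t>0$, the nonnegative quantity $\log\det(I+tH)$ essentially ignores eigenvalues much smaller than $1/t$. We study its evolution, writing
\[
M=I+tH \qquad\mbox{and}\qquad \rho=\frac{\det M_+}{\det M}.
\]

A comparison with Shor's update \cite{shor} is instructive. In the form used in \cite{GL}, it replaces $H$ by $H-\frac{3}{4\nu}Hyy^TH$. The corresponding ratio of determinants is at most $\min\{1,\frac14+\frac{3}{4t\nu}\}$, which immediately bounds the number of iterations with $t\nu\ge2$. Such counts are also familiar in online learning \cite{abbasi}. For the BFGS update, by contrast, $\rho$ can exceed one, and we must account for the increases.

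The quantity that governs them is
\[
\theta ~=~ \frac{s^TM^{-1}s}{\sigma^2}.
\]
It is small when the step lies mostly along eigenvectors of $H$ with eigenvalues much larger than $1/t$. Since $M$ dominates both $I$ and $tH$, we have
\begin{equation}\label{theta}
\theta ~\le~ \min\Big\{K^2,\frac{\alpha}{t\sigma}\Big\}.
\end{equation}

\begin{lem}\label{ratio}
At every iteration, $\rho\le\theta(1+t\sigma)$ and $\log\rho\le2K\sqrt{t\nu}$.
\end{lem}

\pf
By Cramer's rule, the compression of $M$ to $s^\perp$ has determinant $(\det M)\,s^TM^{-1}s/\|s\|^2$. The matrix $M_+$ has the same compression. Hence, by the Cauchy--Schwarz inequality, any vector $z$ with $s^Tz\ne0$ satisfies
\[
\rho ~=~ \frac{s^TM^{-1}s}{s^TM_+^{-1}s} ~\le~ \theta\sigma^2\,\frac{z^TM_+z}{(s^Tz)^2}.
\]
The choice $z=y$ proves the first inequality, because $y^TM_+y\le1+t\sigma$.

For the second, choose $z=M^{-1}s$, and set $m=s^Tz=z^TMz=\theta\sigma^2$. Using $t\|z\|_H^2\le m$, we find
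\[
z^TM_+z ~=~ \|z\|^2+t\Big\|z-\frac m\sigma y\Big\|_H^2+\frac{tm^2}{\sigma}
~\le~ m\big(1+2\sqrt{t\nu\theta}+t\nu\theta+t\sigma\theta\big).
\]
Since $\sigma\le\nu$, we deduce $\rho\le1+2x+2x^2\le e^{2x}$, where $x=\sqrt{t\nu\theta}\le K\sqrt{t\nu}$.
\finpf

Thus the determinant cannot increase much unless $t\nu$ is appreciable. The next lemma shows that if $t\nu$ is large, then either the current step or the next one must engage the large eigenvalues. Here we use the fact that $y$ is the difference of the vectors generating those two steps.

\begin{lem}\label{wake}
If $\min\{\theta,\theta_+\}\ge\eta$, where $0<\eta\le1$, then $\sqrt{t\nu}\le3K/\eta$.
\end{lem}

\pf
We estimate $\sigma_+$ from both sides. First, $\|Hy\|_{M^{-1}}\le\sqrt{\nu/t}$ and $\alpha\nu\ge b$, so the second formula in (\ref{next-s}) gives
\[
K\sigma_+ ~\ge~ \|s_+\| ~\ge~ \|s_+\|_{M^{-1}}
~\ge~ (\alpha\nu-b)\sqrt\eta-\alpha\sqrt{\nu/t}.
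\]
Secondly, every vector $z$ satisfies $|z^TVHy|\le\|V^Tz\|_H\sqrt\nu\le\|z\|_{H_+}\sqrt\nu$, whence $\|VHy\|_{M_+^{-1}}\le\sqrt{\nu/t}$. The first formula in (\ref{next-s}) therefore gives
\[
\sigma_+\sqrt\eta ~\le~ \|s_+\|_{M_+^{-1}} ~\le~ \alpha\sqrt{\nu/t}+K\sigma .
\]
Now eliminate $\sigma_+$, and note $tb/\alpha\le t\sigma/\alpha\le1/\eta$, by (\ref{theta}). We arrive at
\[
t\nu ~\le~ \Big(\frac1{\sqrt\eta}+\frac K\eta\Big)\sqrt{t\nu}+\frac1\eta+\frac{K^2}{\eta^2}
~\le~ \frac{2K}{\eta}\sqrt{t\nu}+\frac{2K^2}{\eta^2},
\]
so $\sqrt{t\nu}\le(1+\sqrt3)K/\eta$.
\finpf

Call an iteration {\em active} at scale $t$ if $\theta\le K^{-6}$, and {\em dormant} otherwise. We let a dormant iteration hold a reserve $A=4\log K$, to pay for the increase in the determinant when activity resumes:
\[
\Phi_k(t) ~=~ \log\det(I+tH_k)+
\left\{\begin{array}{ll}
A & \mbox{if iteration $k$ is dormant at scale $t$}\\
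0 & \mbox{otherwise.}
\end{array}\right.
\]
Up to two error terms, this potential falls by $\ell$ at every scale beyond $1/(K^2\nu)$. The errors are described by the functions
\[
\varphi(u)=\left\{\begin{array}{ll}
2\sqrt u & (0<u<1)\\ A & (1\le u\le K^{20})\\ 0 & (u>K^{20})
\end{array}\right.
\qquad
\psi(v)=\left\{\begin{array}{ll}
0 & (0<v\le1)\\ A+1/v & (1<v<K^8)\\ 1/v & (v\ge K^8).
\end{array}\right.
\]
What matters is that each is concentrated on a bounded range of logarithmic scales.

\begin{lem}\label{potential}
For every iteration $k$ and scale $t$, with $u=K^2t\nu$ and $v=t\sigma$, we have
\[
\Phi_{k+1}(t)-\Phi_k(t) ~\le~ -\ell\,{\bf 1}_{\{u\ge1\}}+\varphi(u)+\psi(v).
\]
\end{lem}

\pf
Denote the left-hand side by $\Delta$. Lemma \ref{ratio}, (\ref{theta}) and (\ref{chain}) imply $\rho\le K^2+e^{-\ell}$. Hence $e^\ell\rho\le2K^2+1\le K^4$, or in other words $\log\rho\le A-\ell$. We distinguish four cases.

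{\em Case 1: iteration $k$ is dormant and the next is active.} Then $\Delta=\log\rho-A\le-\ell$.

{\em Case 2: both are dormant.} Lemma \ref{wake} shows $u\le9K^{16}\le K^{20}$, and Lemma \ref{ratio} shows $\Delta=\log\rho\le\min\{2\sqrt u,A-\ell\}$.

{\em Case 3: iteration $k$ is active and $v\le1$.} Lemma \ref{ratio} gives $\rho\le2K^{-6}\le e^{-A-\ell}$, so $\Delta\le\log\rho+A\le-\ell$.

{\em Case 4: iteration $k$ is active and $v>1$.} Lemma \ref{ratio} and (\ref{theta}) give $\rho\le\alpha(1+1/v)$, so $\log\rho\le-\ell+1/v$. If $v\ge K^8$, then the next iteration is also active, since (\ref{theta}) and (\ref{slow}) imply $\theta_+\le1/(t\sigma_+)\le K^2/v$. Hence $\Delta\le-\ell+\psi(v)$.

The claimed inequality follows in each case.
\finpf

\section{Counting the long steps}
At any one scale, the errors in Lemma \ref{potential} might outweigh the gains. We therefore average over a wide range of scales.

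\begin{thm}\label{main}
Under Assumption \ref{overshoot}, for any $\e>0$ and $0<\delta<1$, the number of iterations $k$ with $y_k^TH_ky_k\ge\e$ is at most
\[
\frac{1}{(1-\delta)\ell}
\left(\log\det\Big(I+\frac{r^2}{\e}H_0\Big)+\frac{150\,n\log^2K}{\delta\ell}\right).
\]
The same bound therefore applies to the iterations with $g_{k+1}^Ts_k\ge\e$, and to those with $r\|s_k\|\ge\e$.
\end{thm}

\pf
The statement is unchanged by our normalization (dividing $\e$ by $D$ too), so suppose $D=1$. Set
\[
t_0=\frac{1}{K^2\e} \qquad\mbox{and}\qquad p=\frac{\delta\ell}{140\log^2K}<\frac14,
\]
and consider a random scale $T$ for which the probability of the event $T\ge t$ is
\[
W(t) ~=~ \min\{1,(t_0/t)^p\}.
\]
The density of $T$ is at most $pW(t)/t$, and $\E\log(T/t_0)=1/p$. In particular, each $\Phi_k(T)$ has finite expectation.

Fix an iteration $k$, define $u$ and $v$ as in Lemma \ref{potential}, and let $w_k=W(1/(K^2\nu_k))$. This is the probability that $u\ge1$ at the scale $T$. For every $t$ we have $W(t)\le w_k\max\{1,u^{-p}\}$, and furthermore $v>1$ implies $u>1$. The two error terms therefore have total expectation at most
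\[
pw_k\left(\int_0^\infty\varphi(u)\max\{1,u^{-p}\}\frac{du}{u}
+\int_0^\infty\psi(v)\frac{dv}{v}\right).
\]
The first integral is at most $8+20A\log K$, and the second equals $1+8A\log K$. Their sum is at most $9+112\log^2K\le140\log^2K$. By our choice of $p$, Lemma \ref{potential} now implies
\[
\E\,\Phi_{k+1}(T) ~\le~ \E\,\Phi_k(T)-(1-\delta)\ell\,w_k .
\]
The potentials are nonnegative, and $\det(I+TH_0)\le(T/t_0)^n\det(I+t_0H_0)$, so
\[
(1-\delta)\ell\sum_{k=0}^\infty w_k ~\le~ \E\,\Phi_0(T)
~\le~ \log\det(I+t_0H_0)+\frac np+A .
\]
Since $w_k=1$ whenever $\nu_k\ge\e$, and $A\le4(\log^2K)/\ell$, the bound follows. The last claim is a consequence of (\ref{chain}).
\finpf

Letting $\e$ and then $\delta$ decrease to zero proves inequality (\ref{headline}). Another way to say this is that the step lengths converge linearly once we sort them. Write $s_0^*\ge s_1^*\ge\cdots$ for the numbers $\|s_k\|$ in nonincreasing order.

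\begin{cor}\label{sorted}
Under Assumption \ref{overshoot}, the steps converge to zero, and
\[
\limsup_{k\to\infty}\,(s_k^*)^{1/k} ~\le~ (1+\gamma)^{-1/n}.
\]
In particular, $\sum_k\|s_k\|^q<\infty$ for every $q>0$. Furthermore, the matrices $H_k$ converge to a singular matrix, whose null space contains every cluster point of $(g_k)$.
\end{cor}

\pf
By Theorem \ref{main}, $\nu_k\to0$, and the nonincreasing rearrangement $(\nu_k^*)$ satisfies $k+1\le(n/\ell+o(1))\log(1/\nu_k^*)$. Since $r\|s_k\|\le\nu_k$, the claims about the steps follow, and we also see $\sum_k\sqrt{\nu_k}<\infty$.

Expanding the update gives
\begin{equation}\label{expand}
H_+-H ~=~ -\frac{sy^TH+Hys^T}{\sigma}+\frac{\nu+\sigma}{\sigma^2}ss^T,
\end{equation}
so $\|H_+-H\|\le2\sqrt{\|H\|\nu}/r+2\nu/r^2$. We deduce $\sqrt{\|H_+\|}\le\sqrt{\|H\|}+\sqrt{2\nu}/r$, so the matrices are bounded, and hence their differences are summable. The limit has the stated properties because $\det H_k\to0$ and $H_kg_k\to0$.
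\finpf

For smooth problems, convergence of the quasi-Newton matrices is a theorem of Ge and Powell \cite{ge-powell}. In the case of a norm, we can remove all reference to its geometry from our count.

\begin{cor}[BFGS for norms]\label{norms}
Let $f$ be any norm on $\Rn$, with dual unit ball $C$. Consider any run of Algorithm \ref{bfgs}, and let $\mu=\max_{g\in C}g^TH_0g$. For every $\e>0$, the number of iterations with $f(s_k)\ge\e\mu$ is at most
\[
3n\log\Big(1+\frac1\e\Big)+320\,n\log^2(4n).
\]
\end{cor}

\pf
We can assume $g_0\ne0$. For any invertible matrix $L$, the substitution $(C,g,H)\mapsto(LC,Lg,L^{-T}HL^{-1})$ maps runs to runs, and preserves $\mu$ and the values $f(s_k)=g_{k+1}^Ts_k$. By John's theorem \cite{john}, some linear image of the symmetric body $C$ lies between the Euclidean balls of radii $1$ and $\sqrt n$ centered at zero. We can thus take $r=\gamma=1$ and $K=2\sqrt n$, in which case $\|H_0\|\le\mu$. Now apply Theorem \ref{main} with $\delta=\frac12$.
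\finpf

The set $C$ need not have full dimension.

\begin{cor}\label{ri}
If zero lies in the relative interior of $C$, then Algorithm \ref{bfgs} either stops at once, with $g_0=0$, or generates steps converging to zero. In the latter case, inequality (\ref{headline}) holds with $\dim C$ in place of $n$.
\end{cor}

\pf
Suppose $g_0\ne0$, and identify the span of $C$ with $\R^m\times\{0\}$. Write the first $m$ columns of $H$ as $ZG$, where $G$ is the leading $m$-by-$m$ block of $H$, so the leading block of $Z$ is the identity. Then $s=Z\bar s$, where $\bar s=-Gg\in\R^m$. Equation (\ref{expand}) shows that the first $m$ columns of $H_+$ are $ZG_+$, where $G_+$ is the BFGS update of $G$ using $\bar s$ and $y$. Thus $Z$ never changes, and $(g_k,G_k)$ is a run of the algorithm in $\R^m$, to which Theorem \ref{main} applies.
\finpf

The proof of Theorem \ref{main} also covers a finite polyhedral convex function $f$, not necessarily sublinear, at a unique minimizer $x$. The general update in \cite[Section 5]{GL} forms $y=g_+-g$ from a subgradient $g_+\in\partial f(x+s)$, but continues from a maximizer $g_{++}$ of $\langle\cdot,s\rangle$ over $C=\partial f(x)$. For all sufficiently short steps $s$, the set of those maximizers is $\partial f(x+s)$, and we then choose $g_{++}=g_+$. Let $D$ be the diameter of the set of all subgradients of $f$. Since $g_+^Ts\ge g_{++}^Ts$ and $a_+\ge(g_{++}^Ts)^2/\sigma$, the inequalities (\ref{chain}), (\ref{slow}) and (\ref{theta}) and Lemma \ref{ratio} hold at every iteration, while Lemma \ref{wake} holds when $s$ is short. We used that lemma only at dormant iterations and scales $t\ge t_0$, where $\|s\|\le K^7/t_0$. The conclusion of Theorem \ref{main} therefore holds for all small $\e$.

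\section{The unit ball and the QR algorithm}
We now suppose that $C$ is the Euclidean unit ball and $\|g_0\|=1$, so $g_+=s/\|s\|$ and $a\le b=\|s\|$. (A linear change of variables then covers every ellipsoid centered at zero.) Corollary \ref{sorted} already proves the conjecture of Guo and Lewis. Our aim is the linear convergence that their experiments display, with no sorting.

By equation (\ref{expand}), the whole iteration takes place in the span of the vectors $g_0,H_0g_0,H_0^2g_0,\ldots$, a subspace invariant under every $H_k$. Restricting to this subspace, we can assume that it is $\Rn$, in which case we call $g_0$ {\em cyclic} for $H_0$. Almost all initial data have this property.

We recall some standard linear algebra \cite{parlett}. A {\em Jacobi matrix} is a symmetric tridiagonal matrix with positive subdiagonal entries. A unit vector $g$ is cyclic for $H$ exactly when some orthonormal basis beginning with $\pm g$ represents $H$ by a Jacobi matrix. That matrix is unique, and we denote it by $J(H,g)$. A step of the unshifted QR algorithm factors a positive-definite Jacobi matrix as $J=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal, and returns
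\[
\hat J ~=~ RQ ~=~ Q^TJQ ~=~ RJR^{-1}.
\]
The last two expressions show that $\hat J$ is again a Jacobi matrix, with
\begin{equation}\label{subdiagonal}
\hat J_{i+1,i} ~=~ J_{i+1,i}\,\frac{R_{i+1,i+1}}{R_{ii}} .
\end{equation}

\begin{lem}[BFGS as a QR step]\label{qr}
Suppose that $g$ is cyclic for $H$, and apply the QR step to $J=J(H,g)$. Then $R_{11}=\|s\|$, the vector $g_+$ is cyclic for $H_+$, and we obtain $J_+=J(H_+,g_+)$ from $\hat J$ by multiplying the $(1,2)$ and $(2,1)$ entries by $\alpha$ and decreasing the $(1,1)$ entry by at least $\|s\|/2$. In particular, $0\le J_+\le\hat J$ entrywise.
\end{lem}

\pf
The first column of $J$ represents $Hg=-s$. Hence $R_{11}=\|s\|$ and the first column of $Q$ represents $-g_+$, so $\hat J=J(H,g_+)$. Now express $H_+$ in the basis that represents $H$ by $\hat J$. The two quadratic forms agree on $g_+^\perp$, so only the first row and column change. Since $Hy=Hg_++s$, equation (\ref{next-s}) shows that $H_+g_+-\alpha Hg_+$ is a multiple of $g_+$. The off-diagonal entries in that row and column are therefore multiplied by $\alpha$, and the result is a Jacobi matrix.

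Finally, let $h=g_+^THg_+$, and note $h\ge b^2/a$, by the Cauchy--Schwarz inequality. Since $g+\alpha y=\alpha(g_++\frac bag)$ and $\alpha\le\frac12$, equation (\ref{next-a}) gives
\[
0 ~<~ g_+^TH_+g_+ ~=~ \alpha^2\Big(h-\frac{b^2}{a}\Big)+\alpha\frac{b^2}{a}
~\le~ h-\frac{b^2}{2a} ~\le~ h-\frac{\|s\|}{2},
\]
as required.
\finpf

The lemma gives a second proof of the conjecture, since it implies $\sum_k\|s_k\|\le2\,\tr H_0$. The norm is monotone on nonnegative matrices, so we also recover the inequality $\|H_+\|\le\|H\|$ from \cite[Theorem 7.4]{GL}. To obtain a rate, we show that no eigenvalue can stay much larger than the geometric mean of the steps taken so far.

\begin{lem}\label{product}
If $g_0$ is cyclic for $H_0$, then the sums $S_k=\sum_{j<k}\log\|s_j\|$ satisfy
\[
k\log\|H_k\| ~\le~ S_k+O(k) \qquad\mbox{and}\qquad
S_k ~\ge~ -\frac{\log4}{2n}k^2-O(k),
\]
where the implied constants depend on $g_0$ and $H_0$.
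\end{lem}

\pf
If $n=1$, then $\|s_k\|=H_k=2^{-k}H_0$, so suppose $n\ge2$. We use $c$ for positive constants independent of $k$. Write $J_k=J(H_k,g_k)=Q_kR_k$, and define
\[
P_{1,k}=\prod_{j<k}\frac{\|s_j\|}{\alpha_j}, \qquad
P_{i,k}=\prod_{j<k}(R_j)_{ii} \quad (2\le i\le n).
\]
Lemma \ref{qr} and equation (\ref{subdiagonal}) imply
\begin{equation}\label{gaps}
(J_k)_{i+1,i} ~=~ (J_0)_{i+1,i}\,\frac{P_{i+1,k}}{P_{i,k}} \qquad (1\le i<n).
\end{equation}
The left-hand side is at most $\|H_0\|$, so $P_{i,k}\le cP_{1,k}$ for each $i$.

For any integer $q\ge0$, the QR step satisfies $\hat J^{q+2}=RJ^qR^T$. Since $R$ is upper triangular and $0\le J_+\le\hat J$ entrywise, we deduce $(J_+^{q+2})_{nn}\le R_{nn}^2(J^q)_{nn}$, and then by induction
\[
(J_k^{2k+q})_{nn} ~\le~ P_{n,k}^2\,(J_0^q)_{nn}.
\]
Choose $q=2(n-i)$. The entries of $J_k$ are nonnegative, so the left-hand side is at least
\[
\big((J_k^{n-i})_{ni}\big)^2\,(J_k^{2k})_{ii} ~=~ c\,\frac{P_{n,k}^2}{P_{i,k}^2}\,(J_k^{2k})_{ii},
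\]
by (\ref{gaps}). Hence $(J_k^{2k})_{ii}\le cP_{i,k}^2$ for each $i$. Noting also $\det H_j=\det R_j$, we conclude
\begin{equation}\label{two}
\|H_k\|^{2k}\le\tr J_k^{2k}\le cP_{1,k}^2
\qquad\mbox{and}\qquad
\prod_{j<k}\det H_j\le\prod_{i=1}^nP_{i,k}\le cP_{1,k}^n .
\end{equation}

It remains to control the factors $\alpha_j$. Since $b\ge\sigma/2$, equation (\ref{next-a}) gives $a_+\ge\sigma/4$, so
\[
1 ~\ge~ \frac{\det H_k}{\det H_0} ~=~ \prod_{j<k}\alpha_j
~=~ \frac{a_0}{a_k}\prod_{j<k}\frac{a_{j+1}}{\sigma_j} ~\ge~ \frac{a_0}{\|H_0\|}4^{-k}.
\]
Thus $\log P_{1,k}=S_k+O(k)$, and both claims follow from (\ref{two}).
\finpf

\begin{thm}[BFGS for the unit ball]\label{ball}
Let $C$ be the Euclidean unit ball in $\Rn$, and suppose that the unit vector $g_0$ is cyclic for $H_0$. Then Algorithm \ref{bfgs} satisfies
\[
4^{-1/n} ~\le~ \limsup_{k\to\infty}\|s_k\|^{1/k}
~\le~ \limsup_{k\to\infty}\|H_k\|^{1/k} ~\le~ 2^{-1/(2n)},
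\]
and the sorted step lengths satisfy $4^{-1/n}\le\limsup_k(s_k^*)^{1/k}\le2^{-1/n}$.
\end{thm}

\pf
Corollary \ref{sorted} gives the upper bound on the sorted lengths, and hence
\[
S_k ~\le~ \sum_{j<k}\log s_j^* ~\le~ -\Big(\frac{\log2}{2n}-o(1)\Big)k^2 .
\]
The upper bound on the matrices follows from Lemma \ref{product}, and clearly $\|s_k\|\le\|H_k\|$. If either $\|s_k\|$ or $s_k^*$ were eventually less than $\tau^k$ for some $\tau<4^{-1/n}$, then we would have $S_k\le\frac12k^2\log\tau+O(k)$, contradicting the same lemma.
\finpf

Asymptotically, then, each digit of accuracy costs a number of iterations of order $n$. The slower growth, roughly $n^{1/\sqrt2}$, observed at a fixed accuracy in \cite{GL}, does not describe the limiting rate.

\section{Late steps on an octagon}
In view of Theorem \ref{ball}, we might suspect that the sorting in Corollary \ref{sorted} is an artifact of the proof. It is not. Let $C\subset\R^2$ be the octagon whose vertices are $(4,-1)$ and $(4,2)$, together with their rotations through multiples of a right angle. Its support function is a norm.

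\begin{prop}\label{octagon}
For any positive sequence $\delta_k\to0$, some run of Algorithm \ref{bfgs} on this octagon satisfies $\|s_k\|\ge\delta_k$ for infinitely many $k$.
\end{prop}

\pf
Call the pair $(g,H)$ {\em idle} if, after one of the four rotations, $g=(-4,1)$ and $s=(\e,0)$ for some $\e>0$. We start from an idle pair: for example, take $H$ with rows $(1,1)$ and $(1,4)$.

At an idle pair, the whole edge from $(4,-1)$ to $(4,2)$ consists of maximizers. The choice $g_+=-g$ gives $s_+=-s/2$, and preserves the $(2,2)$ entry $\mu$ of $H$. Reversing the sign once more returns us to an idle pair, with $\e$ divided by four. We can thus wait as long as we please, making $\e$ arbitrarily small while $\mu$ stays fixed. It suffices to show that, for all small $\e$, we can reach another idle pair by way of a step of length at least $\mu/2$.

Renumber the current iteration as zero, and choose $g_1=(4,1+8z)$, where $|z|\le\frac18$. Then $y_0=8(1,z)$. Writing $v=(-z,1)$ and $e_1=(1,0)$, we obtain
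\[
H_1=\mu vv^T+\frac\e8e_1e_1^T \qquad\mbox{and}\qquad
-s_1=\mu(1+4z)v+\frac\e2e_1,
\]
so $\|s_1\|\ge\mu/2$. The ratio of the first coordinate of $s_1$ to the second is $\frac{\e}{2\mu(1+4z)}-z$. For small $\e$, this ratio is less than $\frac23$ at $z=-\frac18$, and decreases to zero at some point $z^*\in(0,\frac18)$. The normal cone to $C$ at $(1,4)$ is generated by $(0,1)$ and $(2,3)$, so for all $z\in[-\frac18,z^*]$ we can choose $g_2=(-1,-4)$. The next step,
\[
s_2 ~=~ -V_1H_1V_1^Tg_2-\frac{b_1}{\sigma_1}s_1,
\]
depends continuously on $z$. We examine its first coordinate at the two endpoints.

Fix $z=-\frac18$ and let $\e\to0$. Then $s_1\to-\frac\mu2v$, the numbers $b_1$ and $\sigma_1$ have positive limits, and $V_1H_1V_1^T\to0$, because $V_1s_1=0$. Hence $s_2$ approaches a positive multiple of $(\frac18,1)$, and its first coordinate is positive for small $\e$.

At $z=z^*$, the first coordinate of $s_1$ vanishes. The matrix $V_1H_1V_1^T$ has rank one and annihilates $y_1=-(5,5+8z)$, so it is a positive multiple of $ww^T$, where $w=(-5-8z,5)$. Since $w^Tg_2<0$, the first coordinate of $s_2$ is negative.

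For some intermediate $z$ we therefore have $s_2=(0,\e')$, where $\e'>0$ because $g_2^Ts_2<0$. The pair $(g_2,H_2)$ is then idle.
\finpf

\section{Divergence on the boundary}
Finally, we show that optimality alone does not make the steps vanish. Like several known counterexamples for BFGS with a line search \cite{dai,mascarenhas,xie}, our example is self-similar: one iteration reproduces the initial data, up to a change of variables and a scaling. We choose the dimension to make the estimates easy.

\begin{thm}\label{diverge}
For every $n\ge1400$, there is a compact convex set $C\subset\Rn$ containing zero, and an infinite run of Algorithm \ref{bfgs} in which every maximizer is unique and $\|s_k\|$ grows exponentially.
\end{thm}

\pf
Fix the constants
\[
b=0.01,\quad \sigma=1+b,\quad \lambda=\sqrt\sigma,\quad
p=1-b\sigma=0.9899,\quad q=\sigma(1-b^2)=1.009899,
\]
along with $c=0.04$ and $d=\sqrt{1-c^2}$. Note $q=1+pb$ and $\lambda^{3-n}\le0.001$. Define a linear map $T\colon x\mapsto x'$ by setting $\xi=x_1+bx_2$ and
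\[
x_1'=px_1+qx_2,\qquad x_2'=\lambda(c\xi+dx_n),\qquad x_3'=\lambda(d\xi-cx_n),
\]
with $x_{i+1}'=\lambda x_i$ for $3\le i<n$. Its inverse is given by $\xi=(cx_2'+dx_3')/\lambda$ and
\[
x_1=q\xi-bx_1',\qquad x_2=x_1'-p\xi,\qquad x_n=(dx_2'-cx_3')/\lambda,
\]
with $x_i=x_{i+1}'/\lambda$ for $3\le i<n$. Denoting the first unit vector by $e_1$, we set
\[
g_k=T^{-k}e_1,\qquad H_0=\mbox{Diag}(1,q,\ldots,q),\qquad H_k=\sigma^{-k}(T^k)^TH_0T^k .
\]

We first check the BFGS recursion. We have $s_0=-e_1$ and $g_1=(-b,1,0,\ldots,0)$, so the update of $H_0$ has quadratic form
\[
\frac{x_1^2}{\sigma}+q\Big(x_2+\frac{x_1}{\sigma}\Big)^2+q\sum_{i\ge3}x_i^2
~=~ \frac{(px_1+qx_2)^2}{\sigma}+q\xi^2+q\sum_{i\ge3}x_i^2,
\]
as we see by comparing coefficients. The right-hand side is $x^TH_1x$. The update commutes with the substitution $(g,g_+,H)\mapsto(T^{-1}g,T^{-1}g_+,\sigma^{-1}T^THT)$, so the recursion holds for every $k$. Moreover,
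\begin{equation}\label{pairing}
s_k^Tg_j ~=~ -\sigma^{-k}m_{j-k}, \qquad\mbox{where } m_i=e_1^TT^{-i}e_1 .
\end{equation}
We know $m_0=1$ and $m_1=-b$, and we next estimate the other numbers $m_i$.

Consider the box defined by
\[
|x_1|\le0.05,\qquad |x_2|\le0.06,\qquad |x_i|\le\lambda^{i-n}\quad(i\ge3).
\]
It contains the vector $g_2=(qc/\lambda+b^2,\,-b-pc/\lambda,\,0,\ldots,0,\,d/\lambda)$, whose first coordinate $m_2$ is positive. If $x'$ lies in the box, then $|\xi|\le0.0034$, so $x=T^{-1}x'$ also lies in the box, and indeed $|x_1|\le0.004$. Hence the sequence $(g_k)$ is bounded, and $|m_i|\le0.004$ for all $i\ge3$.

In the other direction, consider the cone defined by
\[
x_1>0,\qquad 0.03x_1\le x_2\le0.05x_1,\qquad |x_i|\le2\lambda^{3-i}x_1\quad(i\ge3).
\]
It contains $Te_1=(p,\lambda c,\lambda d,0,\ldots,0)$. If $x$ lies in the cone, with $x_1=1$, then $1\le\xi\le1.001$ and $|x_n|\le0.002$, so $x'=Tx$ satisfies
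\[
\sigma^2\le x_1'\le1.05,\qquad 0.038\le x_2'\le0.043,\qquad |x_3'|\le1.01,
\]
and $|x_{i+1}'|\le2\lambda^{4-i}\le2\lambda^{2-i}x_1'$ for $3\le i<n$. Thus $x'$ also lies in the cone, and we deduce $m_{-k}\ge p\sigma^{2(k-1)}$ for all $k\ge1$.

Let $C$ be the closed convex hull of zero and the vectors $g_k$. By (\ref{pairing}), the linear function $\langle\cdot,\sigma^ks_k\rangle$ takes the value $0.01$ at $g_{k+1}$, and is at most $0.004$ at zero and at every other $g_j$. Hence $g_{k+1}$ is its unique maximizer over $C$, and neither stopping condition ever holds. Finally,
\[
\|s_k\| ~\ge~ |s_k^Tg_0| ~=~ \sigma^{-k}m_{-k} ~\ge~ p\sigma^{k-2} \qquad (k\ge1),
\]
which completes the proof.
\finpf

\section{Conclusion}
At the unique minimizer of a sublinear function, the BFGS update needs no line search to drive its steps to zero. Although its matrices, unlike Shor's, do not decrease, a regularized determinant does decrease once we adjust it and average it over scales. The result is a count of the long steps that is logarithmic in the accuracy and, for norms, nearly linear in the dimension. The examples show that we can neither drop the interiority assumption nor replace the count by a rate, while for the ball the link with the QR algorithm does supply a rate.

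Our results concern updating at a fixed minimizer. We have not addressed termination at a nonoptimal point, or the linesearch-free method of \cite{GL} with moving iterates. Nor have we determined the exact rate for the ball, which Theorem \ref{ball} places between $4^{-1/n}$ and $2^{-1/(2n)}$.

\end{document}
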